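# ORACLE RATES FOR SPARSE AND LOW-RANK MATRIX QUANTILE REGRESSION AND THEIR COMPUTATIONAL PRICE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study whether a sparse and low-rank coefficient matrix in quantile regression can be estimated as accurately as by an oracle that knows its support and rank. Let the matrix have rank $r$ and at most $k$ nonzero rows and columns. Under signal strength conditions, a polynomial-time refitting procedure attains the oracle rate at regular points, and always comes within a factor $r$ of it in squared error. Our main result is that this factor is essentially unavoidable. If one-way functions exist, then for every $\beta>0$ there are supports with oracle rate $k/n$ on which every polynomial-time estimator has squared error above $kr^{1-\beta}/n$. This holds with Gaussian design and errors, with strong signals, and with the support and rank disclosed. If one-way functions do not exist, no efficiently samplable problem has such a gap. The proof rests on a universality theorem of nearly optimal size: a support and a rank can encode any system of $kr^{1-o(1)}$ simple quadratic equations.

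*Key words and phrases:* Computational lower bound, interaction effects, matrix regression, one-way function, oracle rate, universality.

## 1. Introduction

The oracle rate is a standard benchmark for penalized estimation (Fan and Li (2001)). When the signal is strong enough, a good procedure should find the low-dimensional structure and then do as well as if that structure had been given. Results of this kind are available for sparse quantile regression (Zheng, Peng and He (2015)) and for low-rank least squares (Bach (2008)).

Lu, Zhu and Lian (2023) studied quantile regression with a $d_1\times d_2$ coefficient matrix that has both $s$ nonzero entries and rank $r$. By combining the $\ell_1$ and nuclear norms, they obtained the squared error $\min\{s\log(d_1d_2),r(d_1+d_2)\}/n$, the better of the two single-structure rates. Their Remark 2 asks for the oracle rate under both constraints, and suggests reaching it with adaptive or nonconvex penalties under signal strength conditions.

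Much of the theory of joint structure concerns the selection of whole rows and columns (Bunea, She and Wegkamp (2012); Yang, Ma and Buja (2016); Foucart et al. (2020)). The oracle then faces an ordinary low-rank problem on a rectangle. Sums of norms can be suboptimal in that setting (Oymak et al. (2015)), and related problems have computational barriers under the planted clique conjecture (Berthet and Rigollet (2013); Ma and Wu (2015)). These barriers disappear once the support is known. The barrier of Zhang, Wainwright and Jordan (2014) requires an ill-conditioned design and a sparse output. Gaps based on general cryptographic assumptions are known for specially built concept classes (Decatur, Goldreich and Ron (1999); Servedio (2000)). Kubjas, Sodomaco and Tsigaridas (2022) studied low-rank approximation with general zero patterns from an algebraic viewpoint.

We answer the question of Lu, Zhu and Lian (2023) in three parts. First, the oracle rate is efficiently attainable at regular points, for supports of any shape. Second, it is not efficiently attainable in general, even when nothing is left to select. The loss can be $r^{1-\beta}$, and under signal strength conditions it never exceeds the order $r$. In the extreme case, the oracle rate is $k/n$, while efficient estimators do little better than the unstructured rate $k^2/n$. Third, the only assumption used, the existence of one-way functions, is necessary for a gap on efficiently samplable problems. To our knowledge, no computational barrier was previously known for estimation with a known support and rank and a Gaussian design.

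The main tool is a strengthening of the universality phenomenon of Mnëv (1988); see also Shor (1991). The classical construction works in rank three and spends several rows on each arithmetic operation. It cannot produce a gap in rates, because the row scalings alone contribute as many parameters as the encoded system. We perform $r^{1-o(1)}$ operations per row, while keeping every nonzero entry away from zero. To do so, we combine three existing ideas: von Staudt constructions over matrix rings (see Kühne, Pendavingh and Yashfe (2023)), permutation networks (Beneš (1965)), and the progression-free sets of Behrend (1946), as used by Ruzsa and Szemerédi (1978).

Section 2 describes the model and the refitting procedure. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The proofs of the theorems and propositions follow in the Supplementary Material.

## 2. Oracle Estimation in Matrix Quantile Regression

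### 2.1. General model setup

Fix $\tau\in(0,1)$. We observe $n$ independent copies of $(y,\mathbf Z)$, where

$$y=\langle\mathbf B,\mathbf Z\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid\mathbf Z)=\tau,\tag{2.1}$$

and $\mathbf B\in\mathbb R^{d_1\times d_2}$ is nonzero. Let $\mathcal S$ be the support of $\mathbf B$, $s=|\mathcal S|$, $r$ its rank, and $\sigma_r$ its smallest nonzero singular value. Let $k$ be the larger of the numbers of nonzero rows and nonzero columns. An *oracle estimator* has unlimited computing time and knows that $\mathbf B$ belongs to

$$\mathcal V(\mathcal S,r)=\{\mathbf A:\operatorname{supp}(\mathbf A)=\mathcal S,\ \operatorname{rank}(\mathbf A)=r\}.$$

Write $\mathbb R^{\mathcal S}$ for the space of matrices that vanish outside $\mathcal S$. Let $\mathbf P$ and $\mathbf Q$ project onto the orthogonal complements of the column and row spaces of $\mathbf B$, and define

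$$\mathcal L(\boldsymbol\Delta)=\mathbf P\boldsymbol\Delta\mathbf Q,\qquad\boldsymbol\Delta\in\mathbb R^{\mathcal S}.$$

The kernel of $\mathcal L$ consists of the directions that respect both constraints to first order. Let $\mathrm{df}_\eta$ be the number of its $s$ singular values that are at most $\eta$, and put $\mathrm{df}=\mathrm{df}_0$. Let $\gamma$ be its smallest nonzero singular value, with $\gamma=1$ if there is none. We call $\mathbf B$ *regular* if $\mathcal V(\mathcal S,r)$ contains a smooth manifold of dimension $\mathrm{df}$ through $\mathbf B$.

Algorithm 1 estimates the kernel and refits on it. It starts from a pilot estimator $\widetilde{\mathbf B}$ computed from the first half of the sample. We write $\rho_\tau(u)=u(\tau-I\{u<0\})$ for the check loss.

**Algorithm 1.** Refitting on the estimated tangent space.

**Input:** $\widetilde{\mathbf B}$ and thresholds $\delta,\eta>0$.

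1. Let $\widehat{\mathcal S}=\{(i,j):|\widetilde{\mathbf B}_{ij}|>\delta\}$.
2. Discard the singular values of $\widetilde{\mathbf B}$ that are at most $\delta$, and form $\widehat{\mathbf P},\widehat{\mathbf Q}$ from the resulting matrix.
3. Define $\widehat{\mathcal L}(\boldsymbol\Delta)=\widehat{\mathbf P}\boldsymbol\Delta\widehat{\mathbf Q}$ on $\mathbb R^{\widehat{\mathcal S}}$. Let $\mathbb W$ be the span of its right singular vectors with singular values at most $\eta$.
4. Let $\widehat{\mathbf B}$ minimize $\sum_{i>n/2}\rho_\tau(y_i-\langle\mathbf A,\mathbf Z_i\rangle)$ over $\mathbf A\in\mathbb W$.

The procedure requires two singular value decompositions and one linear program.

### 2.2. Application to quadratic regression

Split a covariate vector into two groups, $\mathbf x=(\mathbf a^\top,\mathbf b^\top)^\top$. A symmetric interaction matrix with off-diagonal blocks $\mathbf B/2$ and $\mathbf B^\top/2$, and zeros elsewhere, gives the regression function $\mathbf a^\top\mathbf B\mathbf b$. This is (2.1) with $\mathbf Z=\mathbf a\mathbf b^\top$. The symmetric matrices with the same support and rank $2r$ correspond exactly to $\mathcal V(\mathcal S,r)$.

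By a *Gaussian experiment* we mean (2.1) with an independent normal error of variance one and $\tau$th quantile zero, under either of two designs. In the first, $\mathbf Z$ has independent $N(0,1)$ entries. In the second, we observe $\mathbf x\sim N(\mathbf 0,\mathbf I)$, and $\mathbf Z=\mathbf a\mathbf b^\top$. Our lower bounds hold for both, so they also apply to quadratic regression and to mean regression.

## 3. Theoretical Properties

Throughout, $c$ and $C$ are positive constants that may change from line to line. The upper bounds use two conditions, which both Gaussian experiments satisfy.

C1. For all $\boldsymbol\Delta$, $E\langle\boldsymbol\Delta,\mathbf Z\rangle^2\ge c\|\boldsymbol\Delta\|_F^2$ and $E\langle\boldsymbol\Delta,\mathbf Z\rangle^4\le C\|\boldsymbol\Delta\|_F^4$.

C2. The conditional density of $\varepsilon$ given $\mathbf Z$ is at most $C$ everywhere, and at least $c$ on $[-c,c]$.

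**Theorem 1.** *Assume* C1–C2 *and* $P(\|\widetilde{\mathbf B}-\mathbf B\|_F\le\delta)\to1$. *If* $\min_{\mathcal S}|\mathbf B_{ij}|>2\delta$ *and* $4\delta/\sigma_r\le\eta<1/2$, *then Algorithm 1 satisfies*

$$\|\widehat{\mathbf B}-\mathbf B\|_F=O_P\left(\sqrt{\frac{\mathrm{df}_{2\eta}}n}+\frac{\delta^2}{\eta\sigma_r}\right),$$

*provided this rate tends to zero. Moreover,* $\mathrm{df}_{2\eta}\le\min\{s,2kr\}$, *and* $\mathrm{df}_{2\eta}=\mathrm{df}$ *if* $\eta<\gamma/2$.

Under the conditions of Lu, Zhu and Lian (2023), their estimator is a suitable pilot, with $\delta^2=C\min\{s\log(d_1d_2),r(d_1+d_2)\}/n$. The second term is negligible when $\sigma_r$ is large enough. We next bound the oracle rate from below.

**Proposition 1.** *Consider a Gaussian experiment. Either let $m=k$ and $n\ge1$, or let $\mathbf B$ be regular, $m=\mathrm{df}$, and $n$ sufficiently large. If $m\ge C$, then for every estimator there is $\mathbf B'\in\mathcal V(\mathcal S,r)$, with $\|\mathbf B'-\mathbf B\|_F^2\le m/n$, under which*

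$$P(\|\widehat{\mathbf B}-\mathbf B'\|_F^2\ge cm/n)\ge1/2.$$

Thus, with strong signals, Algorithm 1 attains the oracle rate $\mathrm{df}/n$ at regular points, and loses at most a factor of order $r$ elsewhere.

To state the main result, call an estimator *efficient* if it is a randomized algorithm that runs in time polynomial in $nd_1d_2$. It may output any matrix. It reads polynomially many binary digits of each observation. In a Gaussian experiment with a polynomially bounded rational $\mathbf B$, these digits can be simulated up to $o(1)$ in total variation. Conversely, appending random digits restores the exact law up to $o(1)$. We therefore suppress rounding; see Ma and Wu (2015).

A *one-way function* is a polynomial-time computable function that no randomized polynomial-time algorithm inverts with nonnegligible probability on a random input.

**Theorem 2.** *Suppose that one-way functions exist, and fix rational numbers $0<\beta<\alpha\le1$. There are pairs $(\mathcal S,r)$, indexed by $\ell\to\infty$ and computable in time polynomial in $\ell$, such that*

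$$k=\max\{d_1,d_2\}\to\infty,\qquad k^{\alpha-\beta}\le r\le k^\alpha,$$

*and the following holds. Let $n=n(\ell)$ be any polynomially bounded, polynomial-time computable sample size with $k/n\to0$.*

*(i) Under* C1–C2, *an oracle estimator satisfies $\|\mathbf B^*-\mathbf B\|_F^2=O_P(k/n)$, uniformly over $\mathbf B\in\mathcal V(\mathcal S,r)$.*

*(ii) There is a random $\mathbf B\in\mathcal V(\mathcal S,r)$, samplable in polynomial time, with $\sigma_r\ge1$ and $1\le|\mathbf B_{ij}|\le k^C$ on $\mathcal S$. For this $\mathbf B$, in either Gaussian experiment, every efficient estimator, even one given $\mathcal S$ and $r$, satisfies*

$$P\left(\|\widehat{\mathbf B}-\mathbf B\|_F^2\le\frac{kr^{1-\beta}}n\right)\to0.$$

**Remark 1.** The signal strengths $\sqrt n\min_{\mathcal S}|\mathbf B_{ij}|$ and $\sqrt n\sigma_r$ can exceed any prescribed power of $k$. Hence no polynomial lower bound on them allows an efficient method to attain the oracle rate for all supports. This includes methods with adaptive or nonconvex penalties. For the first Gaussian design, the convex estimator of Lu, Zhu and Lian (2023) has squared error $O_P(kr/n)$ when $kr/n\to0$. On these supports, it is optimal among efficient estimators up to the factor $r^\beta$.

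The assumption of Theorem 2 is necessary in the following sense. Call a problem *samplable* if a randomized algorithm, on input $\ell$, produces in time polynomial in $\ell$ a rational matrix $\mathbf B$ and the string $\mathcal D$ given to the estimator. The problem in Theorem 2(ii) is samplable. The next result follows from Impagliazzo and Luby (1989).

**Theorem 3.** *Suppose that one-way functions do not exist. Then every samplable problem has a polynomial-time estimator $\widehat{\mathbf B}$ such that, for infinitely many $\ell$, all estimators $\mathbf B^*(\mathcal D)$, and all $\varrho>0$,*

$$P(\|\widehat{\mathbf B}-\mathbf B\|_F>2\varrho)\le2P(\|\mathbf B^*-\mathbf B\|_F>\varrho)+1/\ell.$$

Singularities are known to invalidate the usual parametric asymptotics (Drton (2009)). Here, without any computational assumption, counting parameters can understate the oracle rate by almost the full factor $r$.

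**Proposition 2.** *There are pairs $(\mathcal S,r)$ of the sizes in Theorem 2 such that $\mathcal V(\mathcal S,r)$ has dimension at most $3k+1$, but conclusion (ii) holds for all estimators.*

Both lower bounds come from one construction. A *quadratic system* in $\mathbf w\in\mathbb R^v$ is a list of equations, each setting a signed sum of monomials $1$, $w_i$, or $w_iw_j$ to zero. Repetitions are allowed. Its *size* is $v$ plus the total number of monomials.

**Theorem 4.** *Let $\mathcal K\subseteq\mathbb R^v$ be the solution set of a quadratic system of size $g$. Let $\mathcal O\subseteq\{1,\dots,v\}$, and let $h\ge4$ be a power of two. In time polynomial in $gh$, one can compute a support $\mathcal S$ with no empty row or column, integers $r$ and $\Lambda\le(gh)^C$, and a matrix $\Phi(\mathbf w,\boldsymbol\theta)$ of integer polynomials of degree at most four, where $\dim\boldsymbol\theta\le r$. One can also compute an integer vector $\boldsymbol\theta^\circ$ such that, with $\Phi(\mathbf w)=\Phi(\mathbf w,\boldsymbol\theta^\circ)$, the following hold.*

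*(a) The sizes satisfy*

$$3h\le r\le3h+C\log^3(gh),\qquad g/h\le k\le(h+g/h)e^{C\sqrt{\log h}}\log^3(gh).$$

*(b) Every member of $\mathcal V(\mathcal S,r)$ equals $\mathbf D_1\Phi(\mathbf w,\boldsymbol\theta)\mathbf D_2$, for some $\mathbf w\in\mathcal K$, some $\boldsymbol\theta$, and diagonal matrices $\mathbf D_1,\mathbf D_2$.*

*(c) For $\mathbf w\in\mathcal K\cap[-1,1]^v$, the matrix $\Phi(\mathbf w)$ belongs to $\mathcal V(\mathcal S,r)$ and has $\mathbf I_r$ as a submatrix. Its nonzero entries have absolute values in $[1,\Lambda]$. Each entry is $\Lambda$-Lipschitz on $[-1,1]^v$ for the maximum norm.*

*(d) Some submatrix of $\Phi(\mathbf w)$ contains each $3+w_j$, $j\in\mathcal O$, exactly once, and its other entries are constants.*

**Remark 2.** For $h^2\le g\le h^C$, part (a) gives $g\ge kr^{1-o(1)}$. This is nearly optimal, because $\mathcal K=\mathbb R^g$ is allowed and $\dim\mathcal V(\mathcal S,r)\le2kr$. For another consequence, write a 3-SAT formula with $g$ clauses as a system of size $O(g)$ with Boolean solutions, and take $h\asymp\sqrt g$. Then $\mathcal V(\mathcal S,r)$ is nonempty exactly when the formula is satisfiable. Under the exponential time hypothesis (Impagliazzo, Paturi and Zane (2001)), no algorithm decides in time $2^{O(k^{2-\beta})}$ whether a given support admits a given rank.

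## 4. An Example: Overlapping Sparse Layers

Regular points include natural models whose supports are not rectangles. Let $\mathbf B=\mathbf U\mathbf V^\top$, where the $l$th columns of $\mathbf U$ and $\mathbf V$ have supports $I_l$ and $J_l$, and $\mathcal S=\bigcup_{l\le r}I_l\times J_l$. The layers may overlap, but suppose each has a row $i_l$ and a column $j_l$ that belong to no other layer.

Any $\boldsymbol\Delta\in\ker\mathcal L$ has the form $\mathbf U\mathbf Y^\top+\mathbf X\mathbf V^\top$. The rows $i_1,\dots,i_r$ of $\mathbf U$ form an invertible diagonal matrix. We may therefore require these rows of $\mathbf X$ to vanish, and this makes $(\mathbf X,\mathbf Y)$ unique.

For $j\notin J_l$, the equation $\boldsymbol\Delta_{i_lj}=0$ gives $\mathbf Y_{jl}=0$. For $i\notin I_l$, the equation $\boldsymbol\Delta_{ij_l}=0$ then gives $\mathbf X_{il}=0$. The kernel is thus exactly the tangent space of the layer model. Hence $\mathbf B$ is regular, and

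$$\mathrm{df}=\sum_{l=1}^r(|I_l|+|J_l|-1).$$

When $\eta<\gamma/2$ and the signal is strong, Algorithm 1 attains $\mathrm{df}/n$ without identifying the layers.

## 5. Conclusion

With strong signals, the oracle rate for a sparse and low-rank matrix is efficiently attainable when the rank is bounded or the matrix is regular. Over all supports, the price of efficient computation is a factor between $r^{1-\beta}$ and $r$, provided one-way functions exist. This price is paid after model selection, in combining two constraints that are each easy to use.

The hard supports are specially constructed, and the hard matrices have entries that span a polynomial range. We make no claim of hardness for typical supports. It remains open to characterize the supports on which every matrix is regular.

## Supplementary Material

### S1. Two lemmas

Let $F(\cdot\mid\mathbf Z)$ be the conditional distribution function of $\varepsilon$. Put $R(\mathbf A)=E\{\rho_\tau(y-\langle\mathbf A,\mathbf Z\rangle)-\rho_\tau(\varepsilon)\}$.

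**Lemma 1.** *Under* C1–C2, *$E|F(\langle\boldsymbol\Delta,\mathbf Z\rangle\mid\mathbf Z)-\tau|\ge c(\|\boldsymbol\Delta\|_F\wedge1)$. If $\|\boldsymbol\Delta\|_F\le1$, then $c\|\boldsymbol\Delta\|_F^2\le R(\mathbf B+\boldsymbol\Delta)\le C\|\boldsymbol\Delta\|_F^2$.*

*Proof.* By C2, $F(u\mid\mathbf Z)-\tau$ has the sign of $u$, and its absolute value lies between $c(|u|\wedge1)$ and $C|u|$. By C1 and the Paley–Zygmund inequality, $|\langle\boldsymbol\Delta,\mathbf Z\rangle|\ge c\|\boldsymbol\Delta\|_F$ with probability at least $c$. These facts give the first claim. They also give the second, through the identity

$$R(\mathbf B+\boldsymbol\Delta)=E\int_0^{\langle\boldsymbol\Delta,\mathbf Z\rangle}\{F(u\mid\mathbf Z)-\tau\}\,du.\qquad\square$$

**Lemma 2.** *Let $\mathbf E_1,\dots,\mathbf E_m$ be orthonormal matrices, and let $\omega$ be uniform on $\{0,1\}^m$. In a Gaussian experiment with coefficient $\mathbf B^\omega=\mathbf B_0+\kappa\sum_j\omega_j\mathbf E_j$, where $\kappa>0$, every estimator satisfies*

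$$P(\|\widehat{\mathbf B}-\mathbf B^\omega\|_F^2\le\kappa^2m/16)\le C(n\kappa^2+1/m).$$

*Proof.* On this event, rounding $\langle\widehat{\mathbf B}-\mathbf B_0,\mathbf E_j\rangle/\kappa$ to $\{0,1\}$ recovers all but at most $m/4$ bits of $\omega$. A Hamming ball of radius $m/4$ has probability at most $e^{-m/8}$. By the distance form of Fano's inequality (Duchi and Wainwright (2013)), the event has probability at most $8(\mathcal I+\log2)/m$, where $\mathcal I$ is the mutual information between $\omega$ and the data. Comparing with the law under $\mathbf B_0$ gives

$$\mathcal I\le\frac n2E\langle\mathbf B^\omega-\mathbf B_0,\mathbf Z\rangle^2\le n\kappa^2m/2.\qquad\square$$

The same Kullback–Leibler calculation and Pinsker's inequality show that the data laws under two coefficients satisfy

$$d_{\rm TV}(P_{\mathbf A},P_{\mathbf A'})\le\sqrt n\,\|\mathbf A-\mathbf A'\|_F.\tag{S.1}$$

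### S2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Condition on a pilot with $\|\widetilde{\mathbf B}-\mathbf B\|_F\le\delta$. Then $\widehat{\mathcal S}=\mathcal S$. Because $\sigma_r>8\delta$, Step 2 keeps exactly $r$ singular values, and the truncated matrix is within $2\delta$ of $\mathbf B$. Hence $\|\widehat{\mathbf P}\mathbf B\|_F\le2\delta$ and $\|\mathbf B\widehat{\mathbf Q}\|_F\le2\delta$. With $\mathbf B^+$ denoting the pseudoinverse,

$$\|\widehat{\mathbf P}-\mathbf P\|_{\rm op}=\|\widehat{\mathbf P}\mathbf B\mathbf B^+\|_{\rm op}\le\frac{2\delta}{\sigma_r},\qquad\|\widehat{\mathcal L}(\mathbf B)\|_F=\|(\widehat{\mathbf P}\mathbf B)\mathbf B^+(\mathbf B\widehat{\mathbf Q})\|_F\le\frac{4\delta^2}{\sigma_r}.$$

The first bound also holds for $\widehat{\mathbf Q}-\mathbf Q$. Thus $\|\widehat{\mathcal L}-\mathcal L\|_{\rm op}\le\eta$, and Weyl's inequality gives $\dim\mathbb W\le\mathrm{df}_{2\eta}$. By the second bound, the projection $\bar{\mathbf B}$ of $\mathbf B$ onto $\mathbb W$ satisfies

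$$\|\bar{\mathbf B}-\mathbf B\|_F\le b:=4\delta^2/(\eta\sigma_r).$$

Let $\varrho=M(\sqrt{\mathrm{df}_{2\eta}/n}+b)$, with $M$ a large constant. For large $n$, Lemma 1 gives

$$R(\mathbf A)-R(\bar{\mathbf B})\ge c\varrho^2-Cb^2\ge c\varrho^2/2$$

whenever $\mathbf A\in\mathbb W$ and $\|\mathbf A-\bar{\mathbf B}\|_F=\varrho$. Let $R_n$ be the empirical version of $R$ on the second half of the sample. The projection of $\mathbf Z$ onto $\mathbb W$ has second moment at most $C\dim\mathbb W$. Symmetrization and contraction therefore give

$$E\sup_{\mathbf A\in\mathbb W,\ \|\mathbf A-\bar{\mathbf B}\|_F\le\varrho}|(R_n-R)(\mathbf A)-(R_n-R)(\bar{\mathbf B})|\le C\varrho\sqrt{\mathrm{df}_{2\eta}/n}\le C\varrho^2/M.$$

With probability at least $1-C/M$, we thus have $R_n>R_n(\bar{\mathbf B})$ on the sphere of radius $\varrho$. Convexity gives $\|\widehat{\mathbf B}-\bar{\mathbf B}\|_F\le\varrho$, which proves the rate.

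Finally, the map $\boldsymbol\Delta\mapsto\boldsymbol\Delta-\mathbf P\boldsymbol\Delta\mathbf Q$ is injective on the span of the singular vectors counted by $\mathrm{df}_{2\eta}$, because $2\eta<1$. Its values are tangent to the rank-$r$ matrices at $\mathbf B$, and are supported on the nonzero rows and columns of $\mathbf B$. Such matrices form a space of dimension at most $2kr$. The remaining claims follow from the definitions. $\square$

*Proof of Proposition 1.* Apply Lemma 2 with $\mathbf B_0=\mathbf B$ and $n\kappa^2$ a small constant, so that its bound is at most $1/4$.

For $m=k$, transpose if necessary so that $\mathbf B$ has $k$ nonzero rows. Let $\mathbf E_j$ keep the $j$th of these rows, normalized, and vanish elsewhere. Each $\mathbf B^\omega$ is a positive rescaling of the rows of $\mathbf B$, so it belongs to $\mathcal V(\mathcal S,r)$.

For $m=\mathrm{df}$, let the $\mathbf E_j$ be an orthonormal basis of the tangent space of the manifold through $\mathbf B$. As $n\to\infty$, each $\mathbf B^\omega$ is within $o(n^{-1/2})$ of $\mathcal V(\mathcal S,r)$. Now apply (S.1). $\square$

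### S3. Proof of Theorem 4

**Step 1: Removing signs.** Substitute $w_i=u_i-3$. Each monomial expands into at most 16 terms with coefficients $\pm1$. Move the negative terms to the other side. Each equation now equates two sums of terms, and each term is a product of two members of $\{1,u_1,\dots,u_v\}$. There are at most $16g$ terms in total.

**Step 2: Evaluating the system with few matrices.** We build a program on $h\times h$ matrices. Besides its inputs, it uses constant 0–1 matrices, including $\mathbf I$, and three operations: sums, products, and *splits*. A split writes $\mathbf A=\mathbf A'+\mathbf A''$, where $\mathbf A'$ vanishes outside a prescribed set of positions and $\mathbf A''$ vanishes on that set.

Behrend (1946) constructed a set $\mathcal A\subseteq\{1,\dots,h/4\}$, of size at least $he^{-C\sqrt{\log h}}$, in which $a_1+a_2=2a$ implies $a_1=a_2=a$. The construction takes time polynomial in $h$. Let $\mathbf A$ be supported on the positions $(i,i+a)$, and $\mathbf A'$ on the positions $(i+a,i+2a)$, for $i\le h/2$ and $a\in\mathcal A$. Then

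$$(\mathbf A\mathbf A')_{i,i+2a}=\mathbf A_{i,i+a}\mathbf A'_{i+a,i+2a}.\tag{S.2}$$

Indeed, a contributing middle index $j$ must have $j-i\in\mathcal A$ and $i+2a-j\in\mathcal A$, which forces $j=i+a$. One matrix product thus performs $\nu=h|\mathcal A|/2$ independent scalar products.

Let $L\ge1$ be the least power of two with $L\nu\ge16g$, and put $N=Lh^2$. A *register* is a list of $L$ matrices, viewed as a vector whose $N$ positions are indexed by binary strings. A sum or split of registers costs $L$ operations.

Flipping one fixed bit of every index costs at most $L$ operations. It either multiplies each matrix by a permutation matrix, on the left or on the right, or merely reorders the list. Beneš (1965) showed that every permutation of $N$ positions factors, in polynomial time, into $2\log_2N-1$ stages. Each stage exchanges some of the pairs that differ in one fixed bit. A stage can be implemented by a split, a flip, and a sum. Hence any permutation of a register costs $O(L\log N)$ operations.

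The program starts with the register $(1,u_1,\dots,u_v,0,\dots,0)$ and proceeds as follows.

1. Form two registers that hold the left and right factors of all terms, in the positions required by (S.2), with zeros elsewhere. Unwanted values are removed by a split. To copy values, split them off, permute them into vacant positions, and add the result to the original register. Multiplicities can double in each round, so $\log_2N$ rounds suffice.
2. Multiply the corresponding matrices, and split off the desired products.
3. Add up the terms on each side of each equation. In each round, pair the terms on the same side, split off one member of each pair, move it onto its partner, and add. Again, $\log_2N$ rounds suffice.
4. Split and permute the results into two registers, with the left and right sides in matching positions. Record the $L$ *tests* $\mathbf I\mathbf A'=\mathbf A''$ that equate these registers.

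In addition, split from the input an *output register* containing only $u_j$, $j\in\mathcal O$.

The program has $O(L\log^2N)$ named matrices and relations. Each relation, including the splits and tests, has the form $\mathbf A'+\mathbf A''=\mathbf A$ or $\mathbf A\mathbf A'=\mathbf A''$. The tests hold exactly when $\mathbf w\in\mathcal K$.

Every entry of a program matrix is a polynomial in $\mathbf u$, of degree at most two, with nonnegative integer coefficients. Consequently,

$$\text{each entry is identically }0,\text{ identically }1,\text{ or at least }2\text{ throughout }[2,4]^v.\tag{S.3}$$

On this cube, all entries are at most $256(g+h)$.

**Step 3: Expressing the relations by orthogonality.** For each program matrix $\mathbf A$, introduce four $h\times3h$ *row blocks*. A *column block* $\mathsf C(\mathbf X,\mathbf X')$ is the $3h\times h$ matrix obtained by stacking $\mathbf I,\mathbf X,\mathbf X'$. Their products are as follows.

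| Row block | Product with $\mathsf C(\mathbf X,\mathbf X')$ |
|---|---|
| $\mathsf R_1(\mathbf A)=(-\mathbf A,\mathbf I,\mathbf 0)$ | $\mathbf X-\mathbf A$ |
| $\mathsf R_2(\mathbf A)=(-\mathbf A,\mathbf 0,\mathbf I)$ | $\mathbf X'-\mathbf A$ |
| $\mathsf R_\times(\mathbf A)=(\mathbf 0,-\mathbf A,\mathbf I)$ | $\mathbf X'-\mathbf A\mathbf X$ |
| $\mathsf R_+(\mathbf A)=(-\mathbf A,\mathbf I,\mathbf I)$ | $\mathbf X+\mathbf X'-\mathbf A$ |

Introduce the following column blocks, and declare each *incident* to the row blocks listed.

| For each | Column block | Incident row blocks |
|---|---|---|
| matrix $\mathbf A$ | $\mathsf C(\mathbf I,\mathbf A)$ | $\mathsf R_2(\mathbf A),\mathsf R_\times(\mathbf A)$ |
| matrix $\mathbf A$ | $\mathsf C(\mathbf 0,\mathbf A)$ | $\mathsf R_2(\mathbf A),\mathsf R_+(\mathbf A)$ |
| matrix $\mathbf A$ | $\mathsf C(\mathbf A,\mathbf A)$ | $\mathsf R_1(\mathbf A),\mathsf R_2(\mathbf A),\mathsf R_\times(\mathbf I)$ |
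| relation $\mathbf A\mathbf A'=\mathbf A''$ | $\mathsf C(\mathbf A',\mathbf A'')$ | $\mathsf R_1(\mathbf A'),\mathsf R_2(\mathbf A''),\mathsf R_\times(\mathbf A)$ |
| relation $\mathbf A'+\mathbf A''=\mathbf A$ | $\mathsf C(\mathbf A',\mathbf A'')$ | $\mathsf R_1(\mathbf A'),\mathsf R_2(\mathbf A''),\mathsf R_+(\mathbf A)$ |

If $\mathbf w\in\mathcal K$, every incident pair has product zero.

**Step 4: Separating the other pairs.** Label the row blocks by distinct strings $a\in\{0,1\}^b$, where $b=O(\log(gh))$. Define the set of *tags* $\mathcal T=\{1,\dots,b\}^3\times\{0,1\}^3$. Give row block $a$ the tags

$$\mathcal T_a=\{(i_1,i_2,i_3,a_{i_1},a_{i_2},a_{i_3}):1\le i_1,i_2,i_3\le b\}.$$

Give each column block all the tags that belong to none of its incident row blocks.

Incident blocks share no tag. Nonincident blocks share at least one. To see this, choose, for each of the at most three incident labels, a position at which it differs from $a$.

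Fix an integer $H$, with $2\le H\le(gh)^C$, such that all entries of all products $\mathsf R\mathsf C$ have absolute value at most $H-1$ on $[2,4]^v$.

**Step 5: The matrix and its support.** We use $r=2+3h+|\mathcal T|$ coordinates: two special coordinates $0$ and $0'$, the $3h$ block coordinates, and the tags. Let $\boldsymbol\theta=(\theta_l)_{l\in\mathcal T}$, and let $\boldsymbol\theta^\circ$ have all entries equal to $H$. For $l\notin\mathcal T$, write $\theta_l=1$.

Define $\Phi(\mathbf w,\boldsymbol\theta)$ as the matrix of inner products between the following vectors in $\mathbb R^r$.

| Type | Row vectors | Column vectors |
|---|---|---|
| frame, for each $l$ | $\mathbf e_l$ | $\mathbf e_l$ |
| pin, for each $l\ne0$ | $\theta_l\mathbf e_0+\mathbf e_l$ | $\mathbf e_0-\mathbf e_l$ |
| data | $(1,1,\text{a row of a row block},\text{tag part})$ | $(-1,1,\text{a column of a column block},\text{tag part})$ |

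The tag part of a data row equals $1$ at the tags of its block. That of a data column equals $\theta_l$ at each tag $l$ of its block. Both vanish at all other tags.

Take $\boldsymbol\theta=\boldsymbol\theta^\circ$ and $\mathbf w\in\mathcal K\cap[-1,1]^v$. The entries of $\Phi$ are of five kinds.

- An entry involving a frame vector is a coordinate of the other vector.
- Pin row $l$ and pin column $l'$ give $\theta_l-I\{l=l'\}$.
- A data row $\boldsymbol\xi$ and pin column $l$ give $1-\xi_l$. Here $\xi_l$ is either identically $1$ or nonpositive.
- Pin row $l$ and a data column $\boldsymbol\chi$ give $\chi_l-\theta_l$.
- Two data vectors give $0$ if their blocks are incident. Otherwise they give at least $H-(H-1)=1$.

By (S.3), each entry of the first four kinds is either identically zero or at least one in absolute value. Define $\mathcal S$ by removing from the full index set these identically zero entries and all incident pairs of blocks. This definition does not require a point of $\mathcal K$.

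The frame vectors give a submatrix $\mathbf I_r$, so the rank is $r$. Each entry has degree at most four, and the sum of its absolute coefficients is at most $(gh)^C$. This proves (c).

There are between $L$ and $CL\log^2N$ blocks on each side, and $g/h^2\le L\le1+32g/\nu$. Since $|\mathcal T|=8b^3$, part (a) follows.

For (d), take the frame rows and the data columns from the blocks $\mathsf C(\mathbf 0,\mathbf A)$, where $\mathbf A$ ranges over the output register.

**Step 6: There are no other matrices.** Let $\mathbf B\in\mathcal V(\mathcal S,r)$. Its frame submatrix is diagonal and invertible. We can therefore represent $\mathbf B$ by inner products in $\mathbb R^r$, with all frame vectors nonzero multiples of the corresponding $\mathbf e_l$. The entries involving frame vectors show that every other vector has its intended support.

In particular, pin column $l$ is supported on exactly $\{0,l\}$. Apply a diagonal change of coordinates to all column vectors, and its inverse to all row vectors, to make each pin column proportional to $\mathbf e_0-\mathbf e_l$.

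Next, rescale the individual vectors; this accounts for $\mathbf D_1$ and $\mathbf D_2$. We make the frame vectors equal to $\mathbf e_l$ and the pin columns equal to $\mathbf e_0-\mathbf e_l$. We make the pin rows equal to $\theta_l\mathbf e_0+\mathbf e_l$, for some numbers $\theta_l$. We make coordinate $0$ equal to $1$ in the data rows and to $-1$ in the data columns.

For $l\notin\mathcal T$, the zero between pin row $l$ and pin column $l$ forces $\theta_l=1$. The zeros between pins and data vectors then force every intended $1$ in a data vector to equal $1$. They also force every nonzero tag entry of a data column to equal $\theta_l$. In the inner product of two data vectors, the special coordinates thus cancel, and tags contribute nothing for incident blocks. Hence all the incidence equations of Step 3 hold.

At this point, the four row blocks of a program matrix $\mathbf A$ contain four unknown matrices $\mathbf A^1,\mathbf A^2,\mathbf A^\times,\mathbf A^+$ in place of $\mathbf A$. The first three kinds of column blocks identify them.

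- The block $\mathsf C(\mathbf I,\mathbf A)$ gives $\mathbf A^\times=\mathbf A^2$. It also shows that $\mathbf A^2$ has the entries $0$ and $1$ wherever $\mathbf A$ has them identically. In particular, $\mathbf I^\times=\mathbf I$.
- The block $\mathsf C(\mathbf 0,\mathbf A)$ gives $\mathbf A^+=\mathbf A^2$.
- The block $\mathsf C(\mathbf A,\mathbf A)$ gives $\mathbf A^1=\mathbf A^2$.

Each program matrix thus has a single value, and all constants and prescribed zeros are correct. The remaining column blocks show that these values satisfy every relation.

Read $\mathbf u$ from the input register. A sum, a product, and a split each determine their outputs uniquely. By induction, all values are those computed by the program from $\mathbf u$. Because the tests hold, $\mathbf w=\mathbf u-3\cdot\mathbf 1$ belongs to $\mathcal K$. The nonconstant parts of each column block are determined by its incidences with $\mathsf R_1$ and $\mathsf R_2$. Therefore $\mathbf B=\mathbf D_1\Phi(\mathbf w,\boldsymbol\theta)\mathbf D_2$, which proves (b). $\square$

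### S4. Proofs of Theorem 2 and Proposition 2

We use the following result (Håstad et al. (1999); Goldreich (2001, Sec. 3.3)). If one-way functions exist, there is a constant $c_0\ge1$ with this property. For every polynomially bounded, polynomial-time computable $m=m(\ell)>\ell$, there is a map $G:\{0,1\}^\ell\to\{0,1\}^m$ whose value at a uniform seed cannot be distinguished from a uniform string, with nonnegligible advantage, in polynomial time. The map iterates a fixed generator $m$ times. It therefore has a circuit of at most $m\ell^{c_0}$ NAND gates, constructible in polynomial time. We may take its output wires to be distinct.

**The support.** Let $h$ be the least power of two with $h\ge\ell^{\lceil2c_0/\beta\rceil}$, and put $m=h\lceil(4h)^{1/\alpha}\rceil$. Introduce an unknown $w_0$, and an unknown $w_j$ for each wire of the circuit. Impose

$$w_j^2=w_0w_j\quad\text{for each wire},\qquad w_0w_l=w_0^2-w_iw_j\quad\text{for each gate }l=\mathrm{NAND}(i,j).$$

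If $w_0=0$, then $\mathbf w=\mathbf 0$. Otherwise, $\mathbf w/w_0$ is the Boolean vector $\mathbf w(z)$ consisting of a one and the wire values for some seed $z$. Thus

$$\mathcal K=\{t\mathbf w(z):t\in\mathbb R,\ z\in\{0,1\}^\ell\}.$$

The size of the system satisfies $m\le g\le Cmh^{\beta/2}$. Apply Theorem 4, with $\mathcal O$ the set of output wires. For large $\ell$, part (a) gives

$$3h\le r\le4h,\qquad m/h\le k\le(m/h)h^{\beta/2+o(1)}.$$

It follows that $k^{\alpha-\beta}\le r\le k^\alpha$, that $\ell\le k$, and that

$$m\ge kr^{1-\beta/2-o(1)}.\tag{S.4}$$

By part (b), $\mathcal V=\mathcal V(\mathcal S,r)$ is covered by the images of the $2^\ell$ polynomial maps

$$(\mathbf D_1,\mathbf D_2,t,\boldsymbol\theta)\mapsto\mathbf D_1\Phi(t\mathbf w(z),\boldsymbol\theta)\mathbf D_2.\tag{S.5}$$

Each has degree at most six, in $q\le3k+1$ variables.

**Proof of (i).** We use an estimator in the spirit of regression depth (Rousseeuw and Hubert (1999)). For $\mathbf A,\mathbf A'\in\mathcal V$, put

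$$\psi_{\mathbf A,\mathbf A'}(y,\mathbf Z)=\big(\tau-I\{y\le\langle\mathbf A,\mathbf Z\rangle\}\big)\big(2I\{\langle\mathbf A'-\mathbf A,\mathbf Z\rangle>0\}-1\big).$$

Let $\mathbb P_n$ denote the sample mean. Choose $\mathbf B^*\in\mathcal V$ to minimize $\sup_{\mathbf A'\in\mathcal V}\mathbb P_n\psi_{\mathbf A,\mathbf A'}$ over $\mathbf A$, to within $1/n$.

For $J\ge q'$, any $J$ polynomials of degree at most $D$ in $q'$ variables have at most $(8eDJ/q')^{q'}$ sign vectors, with zero signs allowed. This is Warren's bound in the form given by Goldberg and Jerrum (1995). By (S.5), the two indicators in $\psi$ therefore have at most $4^\ell(48eJ/q)^{2q}$ joint patterns on $J\ge q$ data points.

Each of the two classes of events, and the class of their intersections, thus has VC dimension $O(q+\ell)=O(k)$. The function $\psi$ is a fixed affine combination of the three indicators. The uniform law of large numbers for VC classes (Vershynin (2018, Thm. 8.3.23)) gives

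$$\zeta:=\sup_{\mathbf A,\mathbf A'}|(\mathbb P_n-E)\psi_{\mathbf A,\mathbf A'}|,\qquad E\zeta\le C\sqrt{k/n}.$$

We have $E\psi_{\mathbf B,\mathbf A'}=0$ for all $\mathbf A'$. By Lemma 1,

$$E\psi_{\mathbf A,\mathbf B}=E|F(\langle\mathbf A-\mathbf B,\mathbf Z\rangle\mid\mathbf Z)-\tau|\ge c(\|\mathbf A-\mathbf B\|_F\wedge1).$$

Consequently, $c(\|\mathbf B^*-\mathbf B\|_F\wedge1)\le2\zeta+1/n$. Since $k/n\to0$, this proves (i).

**Proof of (ii).** The matrix $\Phi$ contains every wire, including the seed. We use row and column scalings to magnify the outputs and leave all other wires far below the noise level. Set

$$M=k^2\Lambda,\qquad\kappa=\frac1{\lceil\sqrt n\rceil\lceil\log_2k\rceil},\qquad t=\kappa/M^2.$$

Let $\mathbf D_1$ and $\mathbf D_2$ equal $M$ on the rows and columns of the submatrix in Theorem 4(d), and $1$ on the rest of their diagonals. Define

$$\mathbf B_z=\mathbf D_1\Phi(t\mathbf w(z))\mathbf D_2,\qquad\mathbf B^\omega=\mathbf D_1\Phi(\mathbf 0)\mathbf D_2+\kappa\sum_{j=1}^m\omega_j\mathbf E_j,$$

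where $\mathbf E_j$ marks the position of the $j$th output in that submatrix.

Take $\mathbf B=\mathbf B_z$, with $z$ uniform. By Theorem 4(c), $\mathbf B_z\in\mathcal V$, and its nonzero entries have absolute values between $1$ and $M^2\Lambda\le k^C$. It has a diagonal $r\times r$ submatrix with diagonal entries at least one, so $\sigma_r\ge1$.

The matrices $\mathbf B_z$ and $\mathbf B^{G(z)}$ agree on the magnified submatrix. Every other entry is scaled by at most $M$, so

$$\|\mathbf B_z-\mathbf B^{G(z)}\|_F\le kM\Lambda t=\kappa/k.\tag{S.6}$$

By (S.1), their data laws differ by $o(1)$ in total variation, uniformly in $z$.

Given an efficient estimator, define a polynomial-time test of a string $\omega\in\{0,1\}^m$. The test simulates the experiment with coefficient $\mathbf B^\omega$, and runs the estimator on these data and $(\mathcal S,r)$. It accepts if

$$\|\widehat{\mathbf B}-\mathbf B^\omega\|_F^2\le\kappa^2m/16.$$

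For uniform $\omega$, Lemma 2 shows that the acceptance probability tends to zero, because $n\kappa^2\to0$. By pseudorandomness, it also tends to zero for $\omega=G(z)$.

Finally, (S.4) gives $kr^{1-\beta}/n=o(\kappa^2m)$. For large $\ell$, it follows from (S.6) that the event $\|\widehat{\mathbf B}-\mathbf B_z\|_F^2\le kr^{1-\beta}/n$ implies the acceptance inequality for $\omega=G(z)$. Since the two data laws differ by $o(1)$, this event has probability $o(1)$ under $\mathbf B_z$. $\square$

*Proof of Proposition 2.* Choose $h$ and $m$ as above with $c_0=1$, and replace $G$ by the identity map on $\{0,1\}^m$. The set $\mathcal V$ is still covered by finitely many maps (S.5), so its dimension is at most $3k+1$. Now $G(z)$ is exactly uniform. The proof of (ii) therefore applies to every estimator. $\square$

### S5. Proof of Theorem 3

Impagliazzo and Luby (1989) proved the following. If one-way functions do not exist, then for every polynomial-time function $f$ and every constant $a$ there is a randomized polynomial-time algorithm $\mathcal J$ with this property. For infinitely many input lengths $N$ and uniform $U\in\{0,1\}^N$, the pairs $(U,f(U))$ and $(\mathcal J(f(U)),f(U))$ are within $N^{-a}$ in total variation.

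Suppose the sampler uses at most $\ell^{C}$ random bits, with $C\ge1$ an integer. On an input of length $N$, let $f$ run it with $\ell=\lfloor N^{1/C}\rfloor$, ignore any surplus bits, and return $\mathcal D$ and $N$ in unary. Take $a=2$.

The estimator must pick a good length among the polynomially many $N$ that correspond to $\ell$. We avoid this choice by also letting $f$ run the sampler, independently, for every index up to $\ell$, after increasing $C$ to supply the bits. Given a challenge $\mathcal D$ of index $j$, the estimator sets $N=N(j)$, simulates all the other runs, and applies $\mathcal J$. To make every length available in this way, define $f$ directly on the padded lengths $N(j)=j^C$. The usual length convention for one-way functions (Goldreich (2001, Sec. 2.2.3)) allows this restriction: a function that is hard on all large lengths in such a sequence yields an ordinary one-way function by padding. The inverter then succeeds at $N(j)$ for infinitely many $j$.

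Let $\widehat{\mathbf B}$ be the matrix that the sampler produces from the bits returned by $\mathcal J$ for the challenge run. For infinitely many $\ell$, the pairs $(\widehat{\mathbf B},\mathcal D)$ and $(\mathbf B,\mathcal D)$ are within $1/\ell$ in total variation. Hence

$$P(\|\widehat{\mathbf B}-\mathbf B^*\|_F>\varrho)\le P(\|\mathbf B-\mathbf B^*\|_F>\varrho)+1/\ell.$$

The triangle inequality and a union bound complete the proof. $\square$
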